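# The Asymptotic Price of Non-Uniform Data for Linearly Preconditioned Trace Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Bayati (2021) adapt trace-norm regression to a low-rank, non-uniform sampling matrix by placing a general weight matrix inside the penalty. We show how far this idea can go, even when the weights are replaced by an arbitrary linear map. The map is chosen without seeing the data, and its output can have any fixed size. We study mean squared prediction error for $d\times d$ matrices under Gaussian noise, as the sample size $n$ grows with $d$ fixed. Suppose the sampling probabilities lie within a factor $\mu$ of each other. For every $\varepsilon>0$ and all large $\mu$, we construct a sampling matrix, of rank bounded in terms of $\varepsilon$, on which every such penalty has asymptotic worst-case error at least $\mu^{1/2-\varepsilon}\sigma^2d/n$ over bounded rank-one matrices. Rank-constrained least squares loses only a factor $\log\mu$. The exponent $1/2$ is sharp, and explicit entrywise weights attain it.

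**Key words:** matrix completion, non-uniform sampling, preconditioning, positive semidefinite rank

## 1. Introduction

Recommender systems observe some user-product pairs far more often than others. When the sampling matrix $P$ has rank one, rescaling rows and columns inside the trace norm corrects for this imbalance. Chen and Bayati (2021) argue that $P$ should only be assumed to have low rank. They analyze the penalty $\lambda\|\sqrt W\circ B\|_*$ for a general weight matrix $W$.

Their error bound is proportional to $l^4\tilde r$. Here $l$ is the entrywise multiplicative distance between $W$ and $P$, and $\tilde r$ is the rank of $\sqrt W\circ B^*$, where $B^*$ is the preference matrix. Their NU-Recommend algorithm searches for weights that make both quantities small.

This raises two questions. Does a low-rank $P$ always admit good weights? If it does not, can a richer transformation of $B$ take their place? We answer both in the negative and find the exact exponent of the loss.

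### 1.1. Our approach and contributions

**A lower bound for all linear preconditioners.** We consider every penalty $\|\mathcal L(B)\|_*$ with $\mathcal L$ linear. This class includes signed weights, transformations that mix users and products, sums of any number of weighted trace norms, and generalized and group Lasso penalties. Theorem 1 gives a sampling matrix of bounded rank on which all of them lose a factor $\mu^{1/2-\varepsilon}$. The theorem concerns the limit $n\to\infty$. The map may depend on $P$, $\sigma$ and $n$, but not on the data, and its output size stays fixed in the limit.

**Matching weights.** Taking $\sqrt W$ to be an affine function of $P$ loses only a factor $O(\sqrt\mu)$ when $P$ has bounded rank. Thus the estimators of Chen and Bayati already attain the best worst-case exponent in this much larger class.

**A limit on optimizing the bound.** For some sampling matrices of bounded rank and some rank-one $B^*$, every $W$ has $l^4\tilde r\ge\mu^{1-\varepsilon}$, and the exponent $1$ is sharp. This statement does not involve $n$, and it allows $W$ to depend on $B^*$.

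### 1.2. Other related work

Salakhutdinov and Srebro (2010) showed that the unweighted trace norm suffers under non-uniform sampling and proposed marginal weights. Negahban and Wainwright (2012) obtained rates of order $1/n$ for product sampling. For general sampling, Foygel et al. (2011) obtained rates of order $n^{-1/2}$, and Klopp (2014) obtained rates of order $1/n$ that depend on the smallest sampling probability. These works study particular penalties.

The closest precedent for our question is Kelner et al. (2021). They construct Gaussian designs on which noiseless sparse recovery by the Lasso needs polynomially many samples under every preconditioner. We know of no earlier counterpart for the trace norm.

Our construction rests on a lower bound for positive semidefinite (psd) factorizations; see Fawzi et al. (2015) for background. Barvinok (2012) showed that bounded-rank nonnegative matrices have good *additive* approximations of bounded psd rank, by approximating the square root with a polynomial. Our matching weights use the same idea in degree one. Scheiderer (2018) used nonnegative polynomials that are not sums of squares to rule out exact semidefinite representations, and we build on that obstruction.

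Quantitative psd lower bounds for other families were proved by Lee et al. (2015), and more recently by Gharibian et al. (2026), OpenAI (2026), and Kothari and Lin (2026). What we need is the optimal *multiplicative* error at bounded rank.

Several other ideas are borrowed:

- The limiting argument follows Knight and Fu (2000). The two inequalities we draw from it are versions of the large-signal bias and noise barrier of Bellec (2018).
- Expansion around a point of maximal rank appears in Efremenko et al. (2018).
- Composition with inner products is standard in lifting theorems, such as that of Kothari et al. (2017).
- Our polynomial comes from a variant of Hilbert's perturbation method (Reznick 2007, Blekherman 2009).

### 1.3. Organization

Section 2 sets up the problem and Section 3 states the results. Section 4 derives Theorem 1 in three steps, and Section 5 concludes. The remaining proofs are in the appendices.

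## 2. Model and Problem

We write $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the trace inner product. The trace, Frobenius and operator norms are $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. Quotients, the symbol $\sqrt{\ }$ and the relation $\le$ act entrywise, while $\preceq$ is the psd order. For a matrix $p$ with positive entries, let $\|B\|_p^2=\sum_{j,k}p_{jk}B_{jk}^2$. The mean of the entries of $V$ over a set $\Omega$ is $\operatorname{avg}_\Omega V$.

### 2.1. Data Generating Model

The sampling matrix $P\in\mathbb R^{d\times d}$ has positive entries that sum to one. Its *spread* is the ratio of its largest entry to its smallest entry $p_{\min}$. We draw $n$ independent positions $(j_i,k_i)$ from $P$ and observe
$$y_i=B^*_{j_ik_i}+\epsilon_i .$$
The $\epsilon_i\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of the positions. Let $\mathcal B_r$ be the set of matrices of rank at most $r$ with entries in $[-1,1]$. The loss is the prediction error $\|\widehat B-B^*\|_P^2$.

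### 2.2. Our Problem

For a linear map $\mathcal L:\mathbb R^{d\times d}\to\mathbb R^{q\times q}$, consider
$$\widehat B\in\arg\min_B\ \frac1n\sum_{i=1}^n(y_i-B_{j_ik_i})^2+\|\mathcal L(B)\|_*. \tag{2.1}$$
The tuning parameter is absorbed in $\mathcal L$. Rectangular outputs are covered by padding with zeros, and sums of penalties by block-diagonal maps.

The weighted estimator has $\mathcal L(B)=\lambda\sqrt W\circ B$, where $W$ has positive entries. Let $l$ be the least number with $1/l\le P/W\le l$, and let $\tilde r=\operatorname{rank}(\sqrt W\circ B^*)$. We do not normalize $W$, since its scale can be moved into $\lambda$.

The best asymptotic performance in the class (2.1) is
$$\Gamma_q(P)=\liminf_{n\to\infty}\ \inf_{\mathcal L}\ \sup_{B^*\in\mathcal B_1}\ \frac{n}{\sigma^2d}\,\mathbb E\|\widehat B-B^*\|_P^2 .$$
The infimum also ranges over measurable choices of a minimizer.

## 3. The Limits of Preconditioning

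### 3.1. Main Result: A Lower Bound for Every Linear Map

**Theorem 1.** *For every $\varepsilon\in(0,1/2)$ there are constants $r_P$ and $C$ such that the following holds for all sufficiently large $\mu$. There is a sampling matrix $P$ of size $d\le\mu^C$, rank at most $r_P$ and spread at most $\mu$, with*
$$\Gamma_q(P)\ge\mu^{1/2-\varepsilon}\qquad\text{for every }q\ge1 .$$

The hard instance comes from the next result. Its constants do not depend on the size of the psd factors.

**Theorem 2.** *For every $\gamma\in(0,1/4)$ and $\omega\ge1$ there are constants $r_P$ and $C$ such that the following holds for all sufficiently large $\mu$. There are a $d_0\times d_0$ matrix $p$ and a set $\Omega$ of its positions such that:*

*(a) $d_0\le\mu^C$, $\operatorname{rank}p\le r_P$, and $1\le p\le\mu$.*

*(b) $|\Omega|\ge\mu^{-\gamma}d_0^2$, and $p\ge\mu^{1/2-2\gamma}$ on $\Omega$.*

*(c) Let $V_{jk}=\langle A_j,A'_k\rangle$ for real psd matrices of any common size, with $\sum_j\|A_j\|_F^2\le\mu^\omega d_0$ and $\sum_k\|A'_k\|_F^2\le\mu^\omega d_0$. If $V\le p$, then $\operatorname{avg}_\Omega V\le C$.*

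The psd rank of $W$ is the least size of psd matrices satisfying $W_{jk}=\langle A_j,A'_k\rangle$.

**Corollary 1.** *For every $\varepsilon\in(0,1/4)$ and $\omega\ge1$ there is a constant $r_P$ such that, for all sufficiently large $\mu$, some sampling matrix of rank at most $r_P$ and spread at most $\mu$ has the following property. Every $W$ with $l\le\mu^{1/4-\varepsilon}$ has psd rank greater than $\mu^\omega$.*

*Consequently, $l^4\tilde r\ge\mu^{1-4\varepsilon}$ for every $W$ and every rank-one $B^*$ without zero entries. This remains true if the entries of $\sqrt W$ are given arbitrary signs.*

### 3.2. Weight Matrix Construction

For $P$ of spread at most $\mu$, define
$$W_{jk}=\frac{p_{\min}}{4\mu^{3/4}}\Big(\frac{P_{jk}}{p_{\min}}+\sqrt\mu\Big)^2. \tag{3.1}$$

**Proposition 1.** *Let $P$ have rank at most $r_P$ and spread at most $\mu$, and let $r\ge1$. The following hold with an absolute constant $C$.*

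*(a) The weights (3.1) have $l\le\mu^{1/4}$, and $\tilde r\le(r_P+1)r$ for all $B^*\in\mathcal B_r$.*

*(b) With these weights and $\lambda=4\sigma\sqrt{2ld/n}$,*
$$\limsup_{n\to\infty}\ \sup_{B^*\in\mathcal B_r}\frac n{\sigma^2d}\,\mathbb E\|\widehat B-B^*\|_P^2\le C\,r_P\,r\sqrt\mu .$$

*(c) For least squares constrained to $\mathcal B_r$, the same limit is at most $Cr\log(2\mu)$.*

Parts (a) and (b) show that the exponents in Corollary 1 and Theorem 1 cannot be increased. Part (c) shows that the polynomial loss comes from the form of the penalty.

## 4. Key Steps of the Analysis

**Step 1 (A limiting condition).** Let $Z$ be a $d\times d$ matrix of independent standard Gaussians. Call a penalty $h(B)=\|\mathcal M(B)\|_*$, with $\mathcal M$ linear, *$\Gamma$-accurate for $p$* if the following holds. For every $B$ of rank at most one, there is a random subgradient $g\in\partial h(B)$, jointly distributed with $Z$, such that
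$$\mathbb E\|Z-g/\sqrt p\|_F^2\le\Gamma d. \tag{4.1}$$

**Lemma 1.** *If $\Gamma_q(P)<\Gamma$ and $p$ is a positive multiple of $P$, then some penalty is $\Gamma$-accurate for $p$.*

**Step 2 (From a penalty to a factorization).** A general penalty has no weight matrix. The next result extracts a substitute $w$ and shows that it nearly has a psd factorization with small factors.

**Proposition 2.** *Let $1\le p\le\mu$, and suppose some penalty is $\Gamma$-accurate for $p$. Then there are a $d\times d$ matrix $w$ and real psd matrices $A_j,A'_k$ such that:*

*(i) $0\le w\le p$.*

*(ii) $\operatorname{avg}_\Omega(w/p)\ge|\Omega|/(48\Gamma d^2)$ for every set $\Omega$ with $|\Omega|\ge4\Gamma d$.*

*(iii) Each of $\sum_{j,k}|w_{jk}-\langle A_j,A'_k\rangle|$, $\sum_j\|A_j\|_F^2$ and $\sum_k\|A'_k\|_F^2$ is at most $2\mu d$.*

**Step 3 (Proof of Theorem 1).** Take $p^0$ and $\Omega^0$ from Theorem 2, with $\gamma=\varepsilon/4$ and $\omega=1$. Put $d=\lceil2\mu\rceil d_0^2$. Repeat every row and every column $d/d_0$ times to obtain $p$ and $\Omega$. Let $P$ be $p$ divided by the sum of its entries. This $P$ has the required size, rank and spread.

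Suppose that $\Gamma_q(P)<\Gamma:=\mu^{1/2-\varepsilon}$ for some $q$. Lemma 1 and Proposition 2 provide $w$, $A_j$ and $A'_k$. For large $\mu$ we have $|\Omega|\ge\mu^{-\gamma}d^2\ge4\Gamma d$. Hence (ii) and Theorem 2(b) give
$$\operatorname{avg}_\Omega w\ge\frac{\mu^{1/2-3\gamma}}{48\Gamma}=\frac{\mu^{\varepsilon/4}}{48}. \tag{4.2}$$

Average over the copies of each row and column, and denote the results by bars. Each position has $(d/d_0)^2$ copies, so (iii) gives
$$|\bar w_{jk}-\langle\bar A_j,\bar A'_k\rangle|\le2\mu d_0^2/d\le1 .$$
Thus $V_{jk}=\langle\bar A_j/\sqrt2,\bar A'_k/\sqrt2\rangle$ satisfies $V\le(p^0+1)/2\le p^0$. By (iii) and convexity, its factors meet the norm condition of Theorem 2(c). It follows that $\operatorname{avg}_\Omega w\le2C+1$. This contradicts (4.2) once $\mu$ exceeds a threshold that depends only on $\varepsilon$. ∎

## 5. Conclusions

Over sampling matrices of bounded rank, the best data-independent linear preconditioner has a worst-case asymptotic loss whose exponent in $\mu$ tends to $1/2$ as the rank bound grows. Entrywise weights attain this exponent.

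Three questions remain open. Our rank bound $r_P$ is large, and we do not determine the exponent for small ranks. Theorem 1 gives no risk bound in the regime $n\ll d^2$. Finally, NU-Recommend chooses its weights from a pilot estimate. Corollary 1 limits the bound that it tries to minimize, but Theorem 1 does not cover the risk of that two-stage procedure.

## Appendix A. Proof of Lemma 1

Along a subsequence of sample sizes, there are maps $\mathcal L_n$ whose risk on $\mathcal B_1$ is at most $\Gamma\sigma^2d/n$. Let $\widehat P$ be the matrix of empirical sampling frequencies. Set
$$\mathcal M_n=\frac{\sqrt n}{2\sigma}\mathcal L_n,\qquad \Delta_n=\frac{\sqrt n}\sigma(\widehat B-B^*),\qquad \Xi_n=\frac1{\sigma\sqrt n}\sum_i\epsilon_ie_{j_i}e_{k_i}^\top,$$
and let $h_n=\|\mathcal M_n(\cdot)\|_*$. The optimality condition for (2.1) is
$$g_n:=\Xi_n-\widehat P\circ\Delta_n\in\partial h_n(\widehat B).$$
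We have $\mathbb E\|\Delta_n\|_P^2\le\Gamma d$. Also, $\widehat P\to P$ in probability, and $\Xi_n\to\sqrt P\circ Z$ in distribution. Since $h_n$ is a seminorm, $h_n(\widehat B)=\langle g_n,\widehat B\rangle$, which is therefore bounded in probability.

Let $\eta_n=\max_{j,k}h_n(e_je_k^\top)$. For $B^*=e_je_k^\top$, the triangle inequality gives
$$h_n(B^*)\le h_n(\widehat B)+\eta_nd\,\|\widehat B-B^*\|_F=O_{\mathbb P}(1)+\eta_n\,o_{\mathbb P}(1).$$
There are finitely many pairs $(j,k)$, so the deterministic sequence $\eta_n$ is bounded. Since $q$ is fixed, $\mathcal M_n\to\mathcal M$ along a subsequence. Put $h=\|\mathcal M(\cdot)\|_*$.

Fix $B^*\in\mathcal B_1$. By tightness, a further subsequence of $(\Xi_n,\Delta_n)$ converges in distribution to some $(\sqrt P\circ Z,\Delta)$. Passing to the limit in the subgradient inequalities gives
$$g:=\sqrt P\circ Z-P\circ\Delta\in\partial h(B^*)\quad\text{almost surely}.$$
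By Fatou's lemma, $\mathbb E\|Z-g/\sqrt P\|_F^2=\mathbb E\|\Delta\|_P^2\le\Gamma d$.

Because $\partial h(tB)=\partial h(B)$ for $t>0$, this extends to all matrices of rank at most one. If $p=cP$, replace $h$ by $\sqrt c\,h$. ∎

## Appendix B. Proof of Proposition 2

We use the noncommutative little Grothendieck inequality in the following form.

**Fact 1 (Haagerup 1985, Appendix).** *Let $\mathcal T$ be a linear map from the complex $q\times q$ matrices, with the operator norm, to a Hilbert space. There are Hermitian psd matrices $D_1,D_2$ of trace one such that, for all $S$,*
$$\|\mathcal TS\|^2\le\|\mathcal T\|^2\big(\operatorname{tr}(D_1S^*S)+\operatorname{tr}(D_2SS^*)\big).$$

Let $h=\|\mathcal M(\cdot)\|_*$ be $\Gamma$-accurate. Replacing each output $M$ by $\frac12\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ leaves $h$ unchanged. We may therefore assume that the outputs are symmetric $q\times q$ matrices.

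**The size of the penalty.** Let $B$ have rank at most one and take $g$ from (4.1). Since $\langle g,B\rangle=h(B)$,
$$h(B)=\mathbb E\langle g/\sqrt p-Z,\ \sqrt p\circ B\rangle\le\sqrt{\Gamma d}\,\|B\|_p. \tag{B.1}$$
Split a general matrix into its $d$ rows and apply Cauchy–Schwarz. This gives
$$h(B)\le\sqrt\Gamma\,d\,\|B\|_p\qquad\text{for all }B. \tag{B.2}$$

**Curvature at a rank-one point.** For $u,v\in\mathbb R^d$, write $M=\mathcal M(uv^\top)$. Let $\Pi$ be the orthogonal projector onto its kernel, $M^+$ its pseudoinverse, and $S_0$ its matrix sign, which is zero on the kernel. Absolute values and fractional powers of symmetric matrices are taken spectrally. Define
$$X_j=\Pi\,\mathcal M(e_jv^\top)|M^+|^{1/2},\qquad Y_k=\Pi\,\mathcal M(ue_k^\top)|M^+|^{1/2}S_0 .$$

Put $A=\mathcal M(e_jv^\top)$ and $\Theta=\Pi AM^+-M^+A\Pi$. The matrix $\Theta$ is skew-symmetric, and its commutators are
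$$[\Theta,S_0]=\Pi A|M^+|+|M^+|A\Pi,\qquad[\Theta,M]=\Pi A(I-\Pi)+(I-\Pi)A\Pi .$$
Therefore
$$\langle[\Theta,S_0],A\rangle=2\|X_j\|_F^2,\qquad\langle[\Theta,[\Theta,S_0]],M\rangle=-\langle[\Theta,S_0],[\Theta,M]\rangle=-2\|X_j\|_F^2 .$$
Pairing $M\pm tA$ with the contractions $e^{\pm t\Theta}S_0e^{\mp t\Theta}$ now gives
$$\|M+tA\|_*+\|M-tA\|_*-2\|M\|_*\ge2t^2\|X_j\|_F^2+O(|t|^3). \tag{B.3}$$

Let $u,v$ be independent standard Gaussian vectors. For fixed $v$, the function $\phi(u)=h(uv^\top)$ is convex and positively homogeneous. The Laplacian of $z\mapsto\mathbb E_u\phi(u+z)$ at zero equals
$$\mathbb E_u\big[\phi(u)(\|u\|_2^2-d)\big]=\mathbb E_u\phi(u).$$
The equality follows by differentiating $\mathbb E_u\phi(tu)=t\,\mathbb E_u\phi(u)$ at $t=1$.

The second differences in (B.3) are nonnegative, so Fatou's lemma gives $2\,\mathbb E\sum_j\|X_j\|_F^2\le\mathbb E\,h(uv^\top)$. The same holds for the $Y_k$. By (B.1),
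$$\mathbb E\,h(uv^\top)\le\tau:=\sqrt{\Gamma\mu}\,d^{3/2}.$$
The rank of $\mathcal M(uv^\top)$ is maximal outside a proper algebraic subset of the pairs $(u,v)$. We can therefore fix $u,v$ at which this rank is maximal and
$$\sum_j\|X_j\|_F^2+\sum_k\|Y_k\|_F^2\le\tau. \tag{B.4}$$

**A bilinear identity.** Set $N_{jk}=\Pi\,\mathcal M(e_je_k^\top)\,\Pi$. Write $\mathcal M\big((u+se_j)(v+te_k)^\top\big)$ in blocks according to the range and kernel of $M$. For small $s,t$, the block $M_{11}$ is invertible. Maximality of the rank then forces $M_{22}=M_{21}M_{11}^{-1}M_{12}$. The off-diagonal blocks vanish at $s=t=0$, so comparing coefficients of $st$ gives
$$N_{jk}=X_jY_k^\top+Y_kX_j^\top. \tag{B.5}$$

**Definition of $w$ and proof of (i).** Let $\mathcal TS=\big(\operatorname{tr}(SN_{jk})/\sqrt{p_{jk}}\big)_{j,k}$. By (B.2) and duality, $\|\mathcal TS\|_F\le\sqrt\Gamma d\|S\|_{\rm op}$ for real $S$. Treating real and imaginary parts separately gives $\|\mathcal T\|^2\le2\Gamma d^2$. Apply Fact 1 and let $D_0$ be the real part of $(D_1+D_2)/2$. Define
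$$\Sigma=\sum_jX_jX_j^\top+\sum_kY_kY_k^\top,\qquad D=D_0+\Sigma/\tau+I/q .$$
Then $D\succ0$, $\Sigma\preceq\tau D$, and $\operatorname{tr}D\le3$ by (B.4). For real symmetric $S$,
$$\langle S,N_{jk}\rangle^2\le4\Gamma d^2p_{jk}\operatorname{tr}(DS^2). \tag{B.6}$$

In an eigenbasis of $D$, with eigenvalues $\lambda_a$, define the Euclidean norm
$$\|N\|_{(D)}^2=\sum_{a,b}\frac{N(a,b)^2}{\lambda_a+\lambda_b}=\int_0^\infty\|e^{-tD/2}Ne^{-tD/2}\|_F^2\,dt .$$
Set $w_{jk}=\|N_{jk}\|_{(D)}^2/(2\Gamma d^2)$. The symmetric solution $S$ of $DS+SD=N_{jk}$ satisfies
$$\langle S,N_{jk}\rangle=2\operatorname{tr}(DS^2)=\|N_{jk}\|_{(D)}^2 .$$
Substituting it in (B.6) proves (i).

**Proof of (ii).** If $\|S\|_{\rm op}\le1$, then $\sum_{a,b}(\lambda_a+\lambda_b)S(a,b)^2\le2\operatorname{tr}D\le6$. By duality, $\|N\|_*\le\sqrt6\,\|N\|_{(D)}$ for every $N$.

Take $g$ from (4.1) at $B=uv^\top$. Let $Z_\Omega$ equal $Z$ on $\Omega$ and zero elsewhere. Cauchy–Schwarz and $|\Omega|\ge4\Gamma d$ give
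$$\mathbb E\langle g/\sqrt p,Z_\Omega\rangle\ge|\Omega|-\sqrt{\Gamma d\,|\Omega|}\ge|\Omega|/2 .$$
Every subgradient at $uv^\top$ has the form $\mathcal M^*(S_0+\Pi S\Pi)$ with $\|S\|_{\rm op}\le1$. The term $S_0$ is deterministic, so its contribution has mean zero. Hence
$$\frac{|\Omega|}2\le\mathbb E\Big\|\sum_\Omega\frac{Z_{jk}N_{jk}}{\sqrt{p_{jk}}}\Big\|_*\le\Big(12\Gamma d^2\sum_\Omega\frac{w_{jk}}{p_{jk}}\Big)^{1/2}.$$
This is (ii).

**Proof of (iii).** Expanding (B.5) gives
$$\Gamma d^2w_{jk}=\int_0^\infty\langle X_j^\top e^{-tD}X_j,\ Y_k^\top e^{-tD}Y_k\rangle\,dt+\int_0^\infty\operatorname{tr}\big[(X_j^\top e^{-tD}Y_k)^2\big]\,dt. \tag{B.7}$$
Let $U,U'$ range over the list $X_1,\dots,X_d,Y_1,\dots,Y_d$. Using $\Sigma\preceq\tau D$ twice,
$$\sum_{U,U'}\int_0^\infty\|U^\top e^{-tD}U'\|_F^2\,dt=\int_0^\infty\operatorname{tr}\big(\Sigma e^{-tD}\Sigma e^{-tD}\big)\,dt\le\frac{\tau^2\operatorname{tr}D}2\le\frac32\Gamma\mu d^3. \tag{B.8}$$

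Put $A_j(t)=X_j^\top e^{-tD}X_j/(\sqrt\Gamma d)$ and $A'_k(t)=Y_k^\top e^{-tD}Y_k/(\sqrt\Gamma d)$. These matrices are psd. By (B.7), (B.8) and $|\operatorname{tr}(Q^2)|\le\|Q\|_F^2$, each of
$$\sum_{j,k}\Big|w_{jk}-\int\langle A_j(t),A'_k(t)\rangle\,dt\Big|,\qquad\sum_j\int\|A_j(t)\|_F^2\,dt,\qquad\sum_k\int\|A'_k(t)\|_F^2\,dt$$
is at most $\frac32\mu d$.

The integrands are continuous and decay exponentially. Approximate all the integrals by finite Riemann sums with common nodes $t_i$ and step $\eta$. Let $A_j=\bigoplus_i\sqrt\eta A_j(t_i)$ and $A'_k=\bigoplus_i\sqrt\eta A'_k(t_i)$. A sufficiently accurate approximation gives (iii). ∎

## Appendix C. Proof of Theorem 2

In this appendix, $|t|$ is the sup norm of $t\in\mathbb R^m$. Constants never depend on $\mu$, on the radius $R$, or on the size of the matrices.

### C.1. A nonnegative polynomial with many zeros

The zeros of a nonzero sum of squares of degree $s$ lie on a hypersurface of degree at most $s/2$. For other nonnegative polynomials, the least such degree can be almost $s$.

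**Lemma 2.** *For every $\gamma\in(0,1/4)$ there are positive integers $m\le\gamma\rho$ and $s\le(1+\gamma)\rho$, with $\rho$ an integer, for which the following holds. There is a polynomial $f\ge0$ on $\mathbb R^m$, of degree at most $s$ and with $f(0)>0$. It vanishes on a finite set $\mathcal Z\subset[-1,1]^m$ on which no nonzero polynomial of degree less than $\rho$ vanishes.*

*Proof.* Fix an even $\nu\ge2/\gamma$. Take $m$ so large that $\binom m\nu\ge\binom{m+\nu-1}{\nu-1}$. The right side is the dimension of the space of polynomials of degree less than $\nu$. Let $\mathcal Z_0=\{z\in\{0,1\}^m:\sum_iz_i=\nu\}$ and
$$f_0(z)=(1+\|z\|_2^2)^{(\nu-2)/2}\Big[\Big(\sum_iz_i-\nu\Big)^2+\sum_i(z_i^2-z_i)^2\Big].$$
This polynomial has degree $\nu+2$ and zero set $\mathcal Z_0$. Its Hessian is positive definite on small closed balls around the zeros. Outside these balls, $f_0\ge c(1+\|z\|_2)^{\nu+2}$ for some $c>0$.

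Polynomials of degree at most $\nu+2$ can take arbitrary values and gradients on $\mathcal Z_0$. Indeed, for $|S|=\nu$, the monomial $z^S=\prod_{i\in S}z_i$ is one at $\mathbf 1_S$ and zero elsewhere on $\mathcal Z_0$. The polynomial $z^S(z_i^2-z_i)$ vanishes on $\mathcal Z_0$, with gradient $\pm e_i$ at $\mathbf 1_S$ and gradient zero at the other points.

Move the points of $\mathcal Z_0$ slightly, to a generic set $\mathcal Z_1$. By the choice of $m$, no nonzero polynomial of degree less than $\nu$ vanishes on $\mathcal Z_1$. The map that records values and gradients remains onto, with a uniformly bounded right inverse. So there is a polynomial $f_1$ of degree at most $\nu+2$, with value and gradient zero on $\mathcal Z_1$, whose coefficients tend to those of $f_0$ as the displacement shrinks.

For a small displacement, $f_1$ is convex on each ball and positive outside the balls. Hence $f_1\ge0$. After a translation and a dilation, we have $f_1(0)>0$ and $\mathcal Z_1\subset(-1,1)^m$.

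Let $T$ apply the Chebyshev polynomial of odd degree $\kappa\ge m/(\gamma\nu)$ to each coordinate, so that $T(0)=0$. Put
$$f(z)=f_1(T(z)),\qquad\mathcal Z=T^{-1}(\mathcal Z_1),\qquad\rho=\kappa\nu,\qquad s=\kappa(\nu+2).$$
A polynomial of degree less than $\rho$ can be written as $\sum_\alpha z^\alpha g_\alpha(T(z))$, where $\alpha\in\{0,\dots,\kappa-1\}^m$ and $\deg g_\alpha<\nu$. Each fiber of $T$ over $\mathcal Z_1$ is a product of $m$ sets of $\kappa$ distinct points of $[-1,1]$. The monomials $z^\alpha$ are linearly independent on such a grid. If the polynomial vanishes on $\mathcal Z$, then every $g_\alpha$ vanishes on $\mathcal Z_1$ and is therefore zero. ∎

### C.2. Pairs of psd matrix polynomials

**Fact 2 (matrix Fejér–Riesz theorem; Rosenblum 1968).** *A matrix trigonometric polynomial of degree at most $K$ that is positive definite for all $\theta$ equals $U(e^{\mathrm i\theta})U(e^{\mathrm i\theta})^*$, for a square matrix polynomial $U$ of degree at most $K$.*

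Fix $m$ and $K$. Call $(G,H)$ a *positive pair* on a cube if $G$ and $H$ are real symmetric matrix polynomials on $\mathbb R^m$, of degree at most $K$, with $G\succeq0$ and $H\succ0$ on that cube.

**Lemma 3.** *Let $R\ge2$, and let $(G,H)$ be a positive pair on $[-2R,2R]^m$. Suppose $\langle G(t),H(t')\rangle\le1$ for all $t,t'$ in this cube with $|t-t'|\le2$. Then there is a sum of squares of real polynomials $\varphi$, of degree at most $2mK$, such that*
$$|\langle G(t),H(0)\rangle-\varphi(t)|\le C/R\qquad\text{for }|t|\le1 .$$

*Proof.* Let $\bar H(t)$ be the mean of $H$ over $t+[-1,1]^m$. Apply a congruence to $H$ and the dual congruence to $G$ so that $\bar H(0)=I$. Then $\operatorname{tr}G(u)\le1$ for $|u|\le1$.

All norms on scalar polynomials of degree at most $K$ are equivalent. Applying this to $x^\top H(\cdot)x$ for each unit vector $x$ gives $H\preceq CI$ on $[-2,2]^m$. Hence $\bar H\preceq CI$ on $[-1,1]^m$.

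For each coordinate $i$, Fact 2 gives
$$\bar H(R\sin\theta\,e_i)=U_i(e^{\mathrm i\theta})U_i(e^{\mathrm i\theta})^* .$$
Since $U_i(1)$ is unitary, we may assume that $U_i(1)=I$. For $|u|\le1$, consider
$$\Psi(\theta)=U_i(e^{\mathrm i\theta})^*\,G(u+R\sin\theta\,e_i)\,U_i(e^{\mathrm i\theta}).$$
This is a trigonometric polynomial of degree at most $2K$. It is psd, and its trace is at most one by hypothesis. Bernstein's inequality, applied to each linear functional of $\Psi$, gives
$$\|\Psi(\theta)-G(u)\|_*\le2K|\theta|. \tag{C.1}$$

Define the polynomial $T_i(z)=U_i(1+\mathrm iz/R)$. For real $|a|\le1$ and $\theta=\arcsin(a/R)$, we have $U_i(e^{\mathrm i\theta})=T_i(\zeta_a)$, where
$$\zeta_a=a+\mathrm iR\big(1-\sqrt{1-a^2/R^2}\big),\qquad|\zeta_a-a|\le1/R .$$
Moreover, $\|T_i(\zeta_a)\|_{\rm op}^2=\|\bar H(ae_i)\|_{\rm op}\le C$. For $K+1$ equally spaced values of $a$, the nodes $\zeta_a$ are uniformly bounded and separated. Lagrange interpolation therefore bounds the coefficients of $T_i$ in operator norm by a constant. In particular, $\|T_i(\zeta_a)-T_i(a)\|_{\rm op}\le C/R$.

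Taking $a=-u_i$ in (C.1), we obtain
$$\|G(u)-T_i(-u_i)^*\,G(u-u_ie_i)\,T_i(-u_i)\|_*\le C/R .$$
Apply this once for each coordinate. With $T(t)=T_m(-t_m)\cdots T_1(-t_1)$, the result is
$$\|G(t)-T(t)^*G(0)T(t)\|_*\le C/R\qquad\text{for }|t|\le1 .$$
Since $H(0)\preceq CI$, we can take $\varphi(t)=\|G(0)^{1/2}T(t)H(0)^{1/2}\|_F^2$. ∎

**Lemma 4.** *Take $m,\rho,\mathcal Z$ from Lemma 2 and fix $K$. There are constants $C$ and $R_0$ such that the following holds for $R\ge R_0$. Let $(G,H)$ be a positive pair on $[-3R,3R]^m$. Suppose that, for $t,t'$ in this cube, $\langle G(t),H(t')\rangle$ is at most $R^{2\rho}$, and is at most $1$ when $t-t'\in\mathcal Z$. Then $\langle G(t),H(0)\rangle\le C$ for $|t|\le1$.*

*Proof.* Put $\psi(t,b)=\langle G(b+t),H(b)\rangle$. Let $\psi_{\max}$ be its maximum over $|t|\le1$ and $|b|\le R$, attained with $b=b_0$. If the lemma fails, there is a sequence of examples with $R\to\infty$ and $\psi_{\max}\to\infty$.

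The function $\psi$ is a polynomial of degree at most $2K$ in $(t,b/R)$. By equivalence of norms, $\psi\le C\psi_{\max}$ for $|t|\le2$ and $|b|\le3R$. Apply Lemma 3 to the pair $(G/(C\psi_{\max}),H)$, with the origin moved to $b_0$. It shows that $\psi(\cdot,b_0)/\psi_{\max}$ is within $O(1/R)$ of a sum of squares of bounded degree on the unit cube.

The cone of sums of squares of bounded degree is closed. Along a subsequence, $\psi(\cdot,b_0)/\psi_{\max}$ therefore converges to a sum of squares $\varphi$. This limit has maximum one on the unit cube, and it vanishes on $\mathcal Z$.

Next, $0\le\psi(t,b_0)\le R^{2\rho}$ for $|t|\le R$. So the coefficients of degree $i$ in $\psi(\cdot,b_0)$ are $O(R^{2\rho-i})$. After division by $\psi_{\max}$, those with $i\ge2\rho$ tend to zero, and hence $\deg\varphi<2\rho$.

Thus $\varphi$ is a sum of squares of polynomials of degree less than $\rho$, each vanishing on $\mathcal Z$. Lemma 2 gives $\varphi=0$, a contradiction. ∎

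### C.3. Smoothing by inner products

Let $J=2K+m+3$ and $\mathcal U=[0,1]^{m\times J}$. For $x,y\in\mathcal U$, define $\Phi(x,y)\in[0,J]^m$ by $\Phi(x,y)_i=\sum_{c=1}^Jx_{ic}y_{ic}$. For a matrix-valued function $G$ on $\mathbb R^m$ with Fourier transform $\widehat G$, put
$$[G]=\int(1+|\xi|)^{K+1}\|\widehat G(\xi)\|_F\,d\xi .$$

**Lemma 5.** *Let $A$ be a bounded, measurable, compactly supported matrix-valued function on $\mathcal U\times\mathbb R^m$. Set $G_y(\alpha)=\int_{\mathcal U}A(x,\alpha-\Phi(x,y))\,dx$. Then*
$$\int_{\mathcal U}[G_y]^2\,dy\le C\iint\|A(x,a)\|_F^2\,dx\,da .$$

*Proof.* We have $\widehat G_y(\xi)=\int\widehat A(x,\xi)e^{-\mathrm i\xi\cdot\Phi(x,y)}dx$. This integral operator is a tensor product of operators on $L^2[0,1]$ with kernels $e^{-\mathrm i\xi_ixy}$, with $J$ factors for each $i$. By Cauchy–Schwarz and Plancherel, each factor has squared norm at most $\min(1,2\pi/|\xi_i|)$. Hence
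$$(1+|\xi|)^J\int\|\widehat G_y(\xi)\|_F^2\,dy\le C\int\|\widehat A(x,\xi)\|_F^2\,dx .$$
Since $(1+|\xi|)^{2K+2-J}$ is integrable, Cauchy–Schwarz gives $[G_y]^2\le C\int(1+|\xi|)^J\|\widehat G_y(\xi)\|_F^2\,d\xi$. Integrate over $y$ and apply Plancherel once more. ∎

### C.4. Construction and verification

Take $m,\rho,s,f,\mathcal Z$ from Lemma 2. Set
$$\delta=\mu^{-1/(2\rho)},\qquad R=\delta^{-1/(1+\gamma)},\qquad\Lambda=R^{2\rho-s},\qquad F(z)=1+\Lambda f(z/\delta).$$
These choices give
$$\mu=R^{2\rho(1+\gamma)},\qquad\delta R=R^{-\gamma},\qquad\Lambda\ge\mu^{1/2-\gamma},\qquad\delta^m\ge\mu^{-\gamma/2}.$$
Choose $K$, depending only on $\gamma$ and $\omega$, so that $R^{\gamma K}\ge\mu^{2\omega+2}$. Take $J,\mathcal U,\Phi$ as in Section C.3.

A row point $(x,x',a)$ and a column point $(y,y',b)$ both range over the box $\mathcal U\times\mathcal U\times[-J-2,J+2]^m$. To each such pair we associate
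$$\alpha=a+\Phi(x,y),\qquad\beta=b+\Phi(x',y').$$
Cut every side of the box into $\lceil\mu\rceil$ equal parts. The resulting $d_0=\lceil\mu\rceil^{m(2J+1)}$ cells index both rows and columns. Let $p_{jk}$ be the value of $F(\alpha-\beta)$ at the centers of cells $j$ and $k$.

**Proof of (a).** For a fixed column point, $F(\alpha-\beta)$ is a polynomial of degree at most $s$ in the row point. Thus $\operatorname{rank}p\le\binom{m(2J+1)+s}s$.

The coefficients of $F$ are $O(\Lambda\delta^{-s})=O(R^{2\rho+\gamma s})$, which is $o(\mu)$ because $s<2\rho$. Hence $1\le p\le\mu$ for large $\mu$. On a pair of cells, $\alpha$ and $\beta$ vary by $O(1/\mu)$, so $F(\alpha-\beta)$ varies by $o(1)$. Since $F\ge1$, we also obtain
$$p_{jk}\le2F(\alpha-\beta)\quad\text{throughout the pair of cells }(j,k). \tag{C.2}$$

**Proof of (b).** Fix $c\in(0,1/2]$ such that $f\ge f(0)/2$ on $[-c,c]^m$. Let $\Omega$ consist of the pairs of cells whose centers satisfy $|\beta|\le1/2$ and $|\alpha-\beta|\le c\delta$. Since $1/\mu=o(\delta)$, their union contains $\{|\beta|\le1/4,\ |\alpha-\beta|\le c\delta/2\}$ and is contained in
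$$\mathcal S=\{|\beta|\le1,\ |\alpha-\beta|\le\delta\}.$$
For fixed $x,x',y,y'$, the map $(a,b)\mapsto(\alpha,\beta)$ is a translation whose image contains $[-2,2]^{2m}$. Both sets therefore have volume of order $\delta^m$, and so does the union. On $\Omega$ we have $p\ge\Lambda f(0)/2$. This proves (b) for large $\mu$.

**Proof of (c).** View $A$ and $A'$ as functions that are constant on cells and zero outside the box. For fixed $(x',y)$, define
$$G(\alpha)=\int_{\mathcal U}A\big(x,x',\alpha-\Phi(x,y)\big)\,dx,\qquad H(\beta)=\int_{\mathcal U}A'\big(y,y',\beta-\Phi(x',y')\big)\,dy' .$$
Both functions are psd. For $|\alpha|,|\beta|\le2$, the number $\langle G(\alpha),H(\beta)\rangle$ is the mean of $V$ over $(x,y')$, with $x',y,\alpha,\beta$ held fixed. By $V\le p$ and (C.2),
$$\langle G(\alpha),H(\beta)\rangle\le2F(\alpha-\beta). \tag{C.3}$$

Call $(x',y)$ *good* if $[G]\le\mu^{\omega+1}$ and $[H]\le\mu^{\omega+1}$. Lemma 5 applies to $G$ for each fixed $x'$. By the symmetry of $\Phi$, it also applies to $H$ for each fixed $y$. Markov's inequality then shows that the pairs that are not good have measure $O(\mu^{-2})$.

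Fix a good pair and a point $\beta_0$ with $|\beta_0|\le1$. Use the continuous versions of $G$ and $H$, for which positivity and (C.3) still hold. Let $G_K(t)$ be the Taylor polynomial of degree $K$ of $G(\beta_0+\delta t)$ at $t=0$.

The matrices $\operatorname{Re}\widehat G$ and $\operatorname{Im}\widehat G$ are real symmetric. Expand the sine and cosine in the Fourier inversion formula. For $|t|\le3R$, this gives $-E\preceq G(\beta_0+\delta t)-G_K(t)\preceq E$, where
$$E=C(\delta R)^{K+1}\int|\xi|^{K+1}\big(|\operatorname{Re}\widehat G(\xi)|+|\operatorname{Im}\widehat G(\xi)|\big)\,d\xi$$
and the matrix absolute values are spectral. Thus $\widetilde G=G_K+E$ is psd on $[-3R,3R]^m$. On this cube,
$$\|\widetilde G(t)-G(\beta_0+\delta t)\|_F\le2\|E\|_F\le CR^{-\gamma(K+1)}\mu^{\omega+1}=o(\mu^{-\omega-1}).$$
Construct $\widetilde H$ in the same way. Add a positive multiple of $I$ to it, small enough to preserve this error bound.

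Both $G$ and $H$ have Frobenius norm at most $\mu^{\omega+1}$ everywhere. For large $\mu$, the two replacements therefore change inner products by at most one. Also $3\delta R\le1$, so (C.3) yields
$$\langle\widetilde G(t),\widetilde H(t')\rangle\le3+2\Lambda f(t-t')\qquad\text{for }|t|,|t'|\le3R .$$
The right side is $O(\Lambda R^s)=O(R^{2\rho})$, and it equals $3$ when $t-t'\in\mathcal Z$. Divide $\widetilde G$ by a constant and apply Lemma 4. Returning to $G$ and $H$, we obtain
$$\langle G(\beta_0+\delta t),H(\beta_0)\rangle\le C\qquad\text{for }|t|\le1 .$$

Now average over $t$, $\beta_0$ and $(x',y)$. Since $V\le\mu$, the pairs that are not good contribute $O(1/\mu)$. The mean of $V$ over $\mathcal S$ is therefore bounded by a constant. Finally, $V\ge0$ and the cells of $\Omega$ fill a constant fraction of $\mathcal S$, so $\operatorname{avg}_\Omega V\le C$. ∎

## Appendix D. Auxiliary Proofs

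**Proof of Corollary 1.** Apply Theorem 2 with $\gamma=\varepsilon/2$ and with $2\omega$ in place of $\omega$. Let $P$ be proportional to $p$. For any $W$, a suitable multiple $V$ of $W$ satisfies $p/l^2\le V\le p$.

Suppose that $V$ has psd rank $q\le\mu^\omega$, and take a factorization of size $q$. We rescale it, in the spirit of Briët et al. (2015). By minimality of $q$, the convex hull of the $A'_k$ contains a positive definite matrix. Choose an element of this hull with the largest determinant, and make it the identity by a congruence. Then $\operatorname{tr}A_j\le\max_kV_{jk}\le\mu$. First-order optimality of the determinant gives $\operatorname{tr}A'_k\le q$.

Every factor now has squared Frobenius norm at most $\mu^{2\omega}$. Parts (b) and (c) of Theorem 2 give $\mu^{1/2-\varepsilon}/l^2\le C$. Hence $l>\mu^{1/4-\varepsilon}$ for large $\mu$, which proves the first claim.

If $Q\circ Q=W$ and $Q_{jk}=a_j^\top b_k$, then $W_{jk}=\langle a_ja_j^\top,b_kb_k^\top\rangle$. So $\operatorname{rank}Q$ is at least the psd rank of $W$. For rank-one $B^*$ without zero entries, $\operatorname{rank}(Q\circ B^*)=\operatorname{rank}Q$. Thus either $l^4>\mu^{1-4\varepsilon}$ or $\tilde r>\mu$. ∎

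**Proof of Proposition 1.** For $x\in[1,\mu]$ we have $4\sqrt\mu\le(x+\sqrt\mu)^2/x\le4\mu$. This gives $l\le\mu^{1/4}$. The matrix $\sqrt W$ has rank at most $r_P+1$, and rank is submultiplicative under entrywise products. This proves (a).

For the other parts, put $\Delta=\widehat B-B^*$ and $\Xi=\frac1n\sum_i\epsilon_ie_{j_i}e_{k_i}^\top$. Let $\widehat P$ be the matrix of empirical frequencies. The event $\mathcal E=\{P/2\le\widehat P\le2P\}$ fails with probability exponentially small in $n$.

In (b), comparison with $B=0$ gives $\lambda\|\sqrt W\circ\widehat B\|_*\le\frac1n\sum_iy_i^2$. So the risk given the sampled positions is $O(n)$, uniformly over $\mathcal B_r$. In (c) the loss is bounded. In both cases the complement of $\mathcal E$ is negligible, and we condition on positions in $\mathcal E$.

For (b), the entries of $\widetilde\Xi=\Xi/\sqrt W$ are independent centered Gaussians with variance at most $v^2=2l\sigma^2/n$. By the standard Gaussian bounds, $\|\widetilde\Xi\|_{\rm op}$ has mean at most $2v\sqrt d=\lambda/2$ and variance at most $v^2$. Hence $\eta=(2\|\widetilde\Xi\|_{\rm op}-\lambda)_+$ satisfies $\mathbb E\eta^2\le4v^2$.

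Let $N=\sqrt W\circ B^*$ and $E=\sqrt W\circ\Delta$. Comparing the objective at $\widehat B$ and at $B^*$ gives
$$\tfrac12\|\Delta\|_P^2\le(\lambda+\eta)\|E\|_*+\lambda\big(\|N\|_*-\|N+E\|_*\big)\le\big(2\lambda\sqrt{2\tilde r}+\eta\sqrt d\big)\|E\|_F .$$
The last step splits $E$ into a part of rank at most $2\tilde r$ and a part whose row and column spaces are orthogonal to those of $N$. Since $\|E\|_F\le\sqrt l\,\|\Delta\|_P$, the conditional risk is at most $Cl^2(\tilde r+1)\sigma^2d/n$. Part (a) now gives (b).

For (c), optimality gives
$$\|\Delta\|_{\widehat P}\le2\sup\{\langle\Xi,E\rangle:\ \operatorname{rank}E\le2r,\ \|E\|_{\widehat P}\le1\}.$$
Matrices of rank at most $2r$ and unit Frobenius norm have $t$-nets of size $(9/t)^{2r(2d+1)}$ for $0<t\le1$ (Candès and Plan 2011, Lemma 3.1). The spread of $\widehat P$ is at most $4\mu$. So the set in the supremum has $t$-nets in $\|\cdot\|_{\widehat P}$ of logarithmic size at most $Crd\log(C\sqrt\mu/t)$. Dudley's entropy bound and Gaussian concentration bound the second moment of the supremum by $C\sigma^2rd\log(2\mu)/n$. Since $\|\Delta\|_P^2\le2\|\Delta\|_{\widehat P}^2$, this proves (c). ∎
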